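# How Small Can a Gradient Descent Tree Be? Nearly Matching Query and SETH Bounds for SVM with Few Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random Gradient Descent (RGD) tree of Ding and Xu approximates SVM with outliers in time proportional to the input size times the size of the tree. Even after later improvements, the bound on the tree is exponential in $H=E/\epsilon$. Here $\epsilon$ is the permitted loss of margin, and $E\ge1$ is a given bound on the squared ratio of inlier diameter to margin.

We determine how far this factor can be reduced when the number $k$ of outliers is small compared with $H$. As $k$ and $H/k$ grow, the answer is $(H/k)^{(1/2\pm o(1))k}$, the square root of what routine branching gives. The lower bound is unconditional for algorithms that access the data as the RGD-tree does. It holds for all algorithms under the randomized Strong Exponential Time Hypothesis (SETH). In both cases, the algorithm may discard any constant multiple of $k$ points. The upper bound comes from a new randomized algorithm that is linear in the input size and discards only $k$ points. The results cover both one-class and two-class SVM.

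## 1 Introduction

A few mislabeled points can destroy the margin of a Support Vector Machine (SVM). In *SVM with outliers*, we may discard $k$ of the $n$ input points in $\mathbb{R}^d$, and we seek the widest margin for the rest. Let $\rho$ be the optimal margin and $D$ the diameter of the points kept. Given $E\ge\max\{1,D^2/\rho^2\}$ and an accuracy $\epsilon\in(0,1)$, we write

$$H=E/\epsilon,\qquad \kappa=H/k .$$

The RGD-tree (Ding and Xu 2015) finds a margin of $(1-\epsilon)\rho$ after discarding $(1+\delta)k$ points. Each node projects the data on one direction and branches on a sample of the lowest points. A node costs $O(nd)$ time, so the running time is governed by the number of nodes. Ding and Xu also propose two heuristics that reduce this number: pruning each level, and restarting from the best node ("boosting").

Later work lowered the height of the tree to $O(H)$, which gives the factor $(1+1/\delta)^{O(H)}$ (Ding 2020). A related algorithm for learning halfspaces appears in (Diakonikolas, Kane, and Manurangsi 2020). Under the randomized Exponential Time Hypothesis, a factor $2^{E^{1-o(1)}}$ is necessary for every constant $\delta$ (Diakonikolas, Kane, and Manurangsi 2019).

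These results do not determine the dependence on $k$, which can be much smaller than $H$. For example, the synthetic experiments of Ding and Xu with $D/\rho=30$ have $k\le600$, while $\epsilon=0.1$ gives $H=9000$. In this range, the best bound we could extract from earlier techniques comes from routine branching. One runs Gilbert's algorithm and guesses whether each selected point is an outlier. This produces $\binom{k+O(H)}{k}=2^{O(k)}(1+\kappa)^k$ branches.

### 1.1 Our Results

We show that the right exponent of $\kappa$ is $k/2$. Suppose an algorithm may discard $ak$ points, where $a\ge1$ is an integer. The range $0<\delta<1$ of Ding and Xu lies between $a=1$ and $a=2$.

- **Query lower bound (Theorem 1).** Let $\kappa\ge2$. An algorithm that sees the data only through lowest projections and random samples needs at least $\frac12\big(\sqrt\kappa/(256a\log_2\kappa)\big)^k-1$ queries. This covers the RGD-tree with any pruning and boosting rules based on those queries.
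- **Time lower bound (Theorem 2).** Assume randomized SETH, and fix $a$ and $\eta\in(0,1/2)$. No algorithm runs in time $\kappa^{(1/2-\eta)k}(ndH)^{O(1)}$ for all large $k$ and $\kappa$. This holds even if $E=1$, or alternatively if $\epsilon=1/2$.
- **Algorithm (Theorem 3).** A randomized algorithm makes $2^{O(k)}\big(1+\kappa\log_2(2a)/a^2\big)^{k/2}H^5$ queries and spends $O(nd)$ time per query.

Thus, as $k$ and $\kappa$ grow, the query complexity is $(\kappa/a^2)^{(1/2\pm o(1))k}$ whenever $a\le\kappa^{1/2-\Omega(1)}$. For constant $a$, and under randomized SETH, the same expression is the optimal factor in the running time. In particular, a constant-factor allowance of extra outliers does not change the exponent. Theorem 4 extends these results to two classes.

**Sources of the techniques.** Encoding covering problems by misclassified points is classical (Höffgen, Simon, and Van Horn 1995; Arora et al. 1997). Diakonikolas, Kane, and Manurangsi (2019) give reductions of this kind with a margin. Our query bound hides a random set, as do the oracle bounds of Esmer et al. (2024).

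For fixed $k$, SETH-hardness of approximate covering is known (Karthik, Laekhanukit, and Manurangsi 2019; Lin 2019). Codes have been used to create such gaps (Karthik and Livni-Navon 2021), including codes recoverable from lists of bounded total size (Lin and Zheng 2026). We need a version in which $k$ may grow and every set is hit $\Omega(k)$ times. We prove it with interleaved codes, in the spirit of Gopalan, Guruswami, and Raghavendra (2011).

Our algorithm uses weighted random deletion, as in (Becker, Bar-Yehuda, and Geiger 2000), and perceptron steps (Novikoff 1962). Guessing corrections to a hypothesis also appears in (Diakonikolas, Kane, and Manurangsi 2019).

## 2 Lower Bounds

Section 2.1 fixes the problem and the query model. Section 2.2 constructs the hard point sets. Sections 2.3 and 2.4 use them to bound queries and time, respectively.

### 2.1 One-class SVM and Projection Queries

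Point sets may contain repeated points, and $o$ denotes the origin. Let $P\subset\mathbb{R}^d$ have $n$ points, and let $1\le k<n$. The optimal margin $\rho$ is the largest distance from $o$ to $conv(P\setminus O)$ over all sets $O$ of $k$ points.

**Definition 1 (Type).** *Let $E\ge1$ and $0<\epsilon<1$. An instance has type $(k,E,\epsilon)$ if $\rho>0$ and, for some optimal $O$, the diameter of $P\setminus O$ is at most $\sqrt E\rho$. The type is part of the input.*

**Definition 2 (Solution).** *An $(\epsilon,a)$-solution consists of a set $O$ of at most $ak$ points and a unit vector $u$ such that $\langle u,p\rangle\ge(1-\epsilon)\rho$ for all $p\in P\setminus O$. An algorithm solves an instance if it finds such a pair with probability at least $1/2$.*

**Definition 3 (Queries).** *A projection query names a vector $v$ and receives the $ak+1$ points of $P$ with the smallest values of $\langle v,p\rangle$. Ties are broken lexicographically. A sample query receives a uniformly random point of $P$. A query algorithm knows $n$, $d$ and the type, and accesses $P$ only through these queries. Its computation is unrestricted.*

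With $a=2$, an RGD-tree uses one sample query for its root and one projection query per node.

### 2.2 The Hard Point Sets

**Main idea.** We hide the $k$ outliers among $m$ points that are displaced by about $\sqrt E$ in mutually orthogonal directions. Tilting the separator by $\sqrt{\epsilon/k}$ in each of the $k$ outlier directions costs only $O(\epsilon)$ in margin. The tilt changes the average projection of the $m$ points by about $\sqrt{E\epsilon k}/m$. This exceeds $\epsilon$ as long as $m\lesssim k\sqrt\kappa$, so further points can force the tilt. The algorithm must then choose among roughly $\kappa^{k/2}$ possibilities.

Let $0<\theta\le1$, and let $q$ be an integer with

$$a<q\le\theta\sqrt\kappa/32. \tag{1}$$

Let $\mathcal F$ be a family of nonempty subsets of a set $U$ of size $qk$. A set *hits* $\mathcal F$ if it meets every member. A set $T$ *$\theta$-hits* $\mathcal F$ if $|T|=k$ and $|T\cap S|\ge\theta k$ for every $S\in\mathcal F$.

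Put $\beta=\min\{4\epsilon,2\}$, and let $\Lambda$ be the power of two in $(\sqrt E/8,\sqrt E/4]$. Writing $\mathbf 1_S$ for an indicator vector, define points of $\mathbb{R}\times\mathbb{R}^U$ by

$$p_e=\big(1,\,-\Lambda\mathbf 1_{\{e\}}\big)\quad(e\in U),\qquad p_S=\Big(1-\beta,\,\frac{\Lambda}{|S|}\mathbf 1_S\Big)\quad(S\in\mathcal F).$$

The point set $P(\mathcal F)$ contains one copy of each $p_e$ and $ak+1$ copies of each $p_S$. For a set $O$ of points, let $A(O)=\{e:p_e\in O\}$.

**Lemma 1.** *Suppose some set $\theta$-hits $\mathcal F$. Then $P(\mathcal F)$ has type $(k,E,\epsilon)$, and $A(O)$ hits $\mathcal F$ for every $(\epsilon,a)$-solution $(O,u)$.*

*Proof.* Let $T$ $\theta$-hit $\mathcal F$. Put $t=\beta q/(\theta\Lambda)$ and $v=(1,t\mathbf 1_T)$. Then $\langle v,p_e\rangle=1$ for $e\notin T$, and

$$\langle v,p_S\rangle\ge1-\beta+t\Lambda\frac{\theta k}{qk}=1\qquad(S\in\mathcal F).$$

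By (1),

$$\|v\|^2=1+kt^2\le1+k\cdot16\epsilon^2\cdot\frac{\kappa}{1024}\cdot\frac{64}{E}=1+\epsilon .$$

Hence $\rho\ge(1+\epsilon)^{-1/2}\ge1-\epsilon/2$, and $\rho^2\ge1/2$.

Condition (1) implies $E/\epsilon\ge1024$. The squared diameter of $P(\mathcal F)$ is therefore at most

$$\beta^2+4\Lambda^2\le8\epsilon+E/4\le E/2\le E\rho^2 .$$

This proves the first claim.

Suppose $A(O)$ misses some $S\in\mathcal F$. Then $P(\mathcal F)\setminus O$ contains every $p_e$ with $e\in S$, and also a copy of $p_S$. Its convex hull contains

$$\frac12p_S+\frac1{2|S|}\sum_{e\in S}p_e=(1-\beta/2,\,0).$$

The norm of this point is $\max\{1-2\epsilon,0\}<(1-\epsilon)(1-\epsilon/2)\le(1-\epsilon)\rho$. So $(O,u)$ is not a solution. □

### 2.3 The Number of Queries

**Theorem 1.** *Let $a\ge1$, and let $(k,E,\epsilon)$ be a type with $\kappa\ge2$. Every randomized query algorithm that solves all instances of this type makes, in the worst case, at least*

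$$\frac12\left(\frac{\sqrt\kappa}{256\,a\min\{k,\log_2\kappa\}}\right)^{k}-1$$

*queries.*

*Proof.* Let $\theta=1/\min\{k,\log_2\kappa\}$. We may assume $\theta\sqrt\kappa\ge256a$, since otherwise the bound is negative. Then $q=\lfloor\theta\sqrt\kappa/32\rfloor$ satisfies (1), and $q\ge\theta\sqrt\kappa/64$.

Let $T$ be a uniformly random $k$-subset of $U$. Call an $ak$-set $A\subset U$ *lucky* if $|T\setminus A|<\theta k$. Equivalently, $|T\cap A|\ge j$, where $j=\lfloor(1-\theta)k\rfloor+1$. A fixed $A$ is lucky with probability

$$\pi\le\binom kj\Big(\frac aq\Big)^j\le\Big(\frac{4a}q\Big)^k. \tag{2}$$

For the last step, note that $j=k$ if $\theta=1/k$. Otherwise $(q/a)^{k-j}\le\kappa^{\theta k}=2^k$.

Let $\mathcal F_0$ consist of the complements of all $ak$-sets. Let $\mathcal F_T$ consist of the complements of the unlucky ones. Then $T$ $\theta$-hits $\mathcal F_T$, so Lemma 1 applies to $P(\mathcal F_T)$. Its size $n$ does not depend on $T$.

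Suppose the algorithm makes at most $t$ queries. Fix its coins. For each sample query, also fix an infinite sequence of independent uniform points of $P(\mathcal F_0)$, and answer with the first one that belongs to the actual input.

Tell the algorithm the size $n$, but run it on $P(\mathcal F_0)$ for at most $t$ queries. This run is independent of $T$. Each answer contains at most one distinct point of the form $p_{U\setminus A}$, because such a point has $ak+1$ consecutive copies. Record the corresponding set $A$. If the run outputs a set $O$ of at most $ak$ points, also record an $ak$-set containing $A(O)$.

Suppose none of the recorded sets is lucky. Then every returned point lies in the subset $P(\mathcal F_T)$ of $P(\mathcal F_0)$, so the run on $P(\mathcal F_T)$ is identical. If it outputs such a set $O$, then $A(O)$ misses a member of $\mathcal F_T$. By Lemma 1, the algorithm fails.

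The success probability is therefore at most $(t+1)\pi$, and the theorem follows from (2). □

**Remark 1.** Taking $a=2$ and $\kappa$ a large constant gives $2^{\Omega(H)}$ queries. A pruned and boosted RGD-tree thus cannot keep its worst-case guarantee unless it generates exponentially many nodes in total. The instances used here have very many points. Those of the next section are small compared with the time bound.

### 2.4 The Running Time

We use the randomized form of SETH (Impagliazzo and Paturi 2001). It states that for every $\eta>0$ there is a $w$ such that no bounded-error algorithm decides satisfiability of $w$-CNF formulas on $N$ variables in time $O(2^{(1-\eta)N})$.

Call a family of types *dense* if, for every large $N$, a member with rational parameters and $2^{N/2}\le\kappa^{k/2}\le2^N$ can be computed in time $\mathrm{poly}(N)$. For example, one may fix $\kappa$ and let $k$ grow, fix $k$ and let $\kappa$ grow, or take $\kappa=k^{10}$. In each case, one may also require $E=1$, or alternatively $\epsilon=1/2$.

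**Theorem 2.** *Assume randomized SETH. Fix an integer $a\ge1$ and a number $\eta\in(0,1/2)$.*

*(i) For every $c\ge1$ there is a $K$ with the following property. For any dense family of types with $k,\kappa\ge K$, no algorithm solves all instances of those types in time $O\big(\kappa^{(1/2-\eta)k}(ndH)^c\big)$.*

*(ii) For every fixed $k\ge3$, no algorithm solves all instances with $k$ outliers and $n,d\le a\sqrt H$ in time $O(H^{k/2-\eta})$.*

The proof uses two lemmas. Lemma 2 supplies a code of rate close to $1$. Lemma 3 uses a code to turn a formula into a set family.

For an alphabet $\Sigma$ and a set $A\subseteq[k]\times\Sigma$, say that a word $y\in\Sigma^k$ is *near* $A$ if $(j,y_j)\notin A$ for fewer than $\theta k$ indices $j$.

**Definition 4.** *A code $\mathcal C\subseteq\Sigma^k$ is $(\theta,M)$-good if*

*(C1) distinct codewords differ in at least $3\theta k$ positions, and*

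*(C2) for every $A$ with $|A|\le ak$, at most $M$ codewords are near $A$.*

Write $Q=|\Sigma|$. If $Q\ge a+2$ and $i\ge1$, the number of subsets of size at most $ak$ in a set of size $kQ^i$ is at most

$$(\mathrm eQ^i/a)^{ak}\le Q^{2aik}. \tag{3}$$

**Lemma 2.** *Let $0<\zeta<1$, $\theta=\zeta/6$ and $M=\lceil6a/\zeta\rceil$. Suppose $Q^{\zeta/3}\ge16(a+1)$, and put $\ell=\lfloor(1-\zeta)k\log_2Q\rfloor$. A $(\theta,M)$-good code with $2^\ell$ words can be found in expected time $Q^{3ak}\,\mathrm{poly}(a,k,\log Q)$.*

*Proof.* This is a standard random coding argument. Draw $2^{\ell+1}$ independent uniform words.

Fix $A$ with $|A|\le ak$, and let $m_j$ count its elements with first coordinate $j$. By the AM–GM inequality, the number of words near $A$ is at most

$$2^kQ^{\theta k}\prod_j(1+m_j)\le(2(a+1))^kQ^{\theta k}.$$

So the expected number of draws near $A$ is at most $(4(a+1))^kQ^{(\theta-\zeta)k}\le Q^{-\zeta k/2}$. The probability that at least $M$ draws are near $A$ is then at most $Q^{-M\zeta k/2}\le Q^{-3ak}$. By (3), condition (C2) fails with probability at most $Q^{-ak}\le1/4$.

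Call a draw *crowded* if it differs from another draw in fewer than $3\theta k$ positions. Each draw is crowded with probability at most

$$2^{\ell+1}\,2^kQ^{(3\theta-1)k}\le2^{k+1}Q^{-\zeta k/2}\le1/8 .$$

By Markov's inequality, more than half of the draws are crowded with probability at most $1/4$.

Thus, with probability at least $1/2$, we can select $2^\ell$ uncrowded draws that form a good code. We check (C1) and (C2) by enumeration, and repeat on failure. □

**Lemma 3.** *Let $\mathcal C$ be a $(\theta,M)$-good code with $2^\ell$ words and $Q\ge a+2$. Put $b=1+\lfloor a/\theta\rfloor$ and $s_0=b+wM^b$. For any $s\ge1$, a $w$-CNF formula $\varphi$ on $s\ell$ variables can be turned into a family $\mathcal F$ of at most $2^sQ^{2as_0k}$ nonempty subsets of a set of size $kQ^s$, such that:*

*(i) if $\varphi$ is satisfiable, some set $\theta$-hits $\mathcal F$;*

*(ii) if $\varphi$ is unsatisfiable, no set of size at most $ak$ hits $\mathcal F$.*

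*The construction takes time $2^sQ^{3as_0k+s}\,\mathrm{poly}(|\varphi|,a,s,k,\log Q)$.*

The essential point is that $s_0$ does not depend on $s$.

*Proof.* Split the variables into $s$ *rows* of $\ell$ variables, and identify the assignments of each row with $\mathcal C$. For nonempty $I\subseteq[s]$, an *$I$-matrix* gives a codeword to each row in $I$. Read column by column, it is a word of length $k$ over $\Sigma^I$. It is *valid* if it satisfies every clause whose variables all lie in rows of $I$.

Let $U=[k]\times\Sigma^s$. Consider every pair $(I,B)$ such that

- $1\le|I|\le s_0$,
- $B\subseteq[k]\times\Sigma^I$ and $|B|\le ak$, and
- no valid $I$-matrix is near $B$.

For each such pair, put into $\mathcal F$ the set

$$S_{I,B}=\{(j,\alpha)\in U:(j,\alpha|_I)\notin B\}.$$

This set is nonempty because $Q>a$. The size bound follows from (3). Each pair is tested by listing at most $Q^{s_0k}$ matrices, which gives the time bound.

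(i) Let $X$ be the matrix of a satisfying assignment, with columns $X_1,\dots,X_k$. Put $T=\{(j,X_j):j\in[k]\}$. For each selected pair $(I,B)$, the restriction of $X$ to $I$ is valid, so it is not near $B$. This says that $|T\cap S_{I,B}|\ge\theta k$.

(ii) Let $A\subseteq U$ have size at most $ak$, and let $A_I$ denote its projection to $[k]\times\Sigma^I$. If a matrix is near $A_I$, its restriction to any nonempty $J\subseteq I$ is near $A_J$.

Start with $I=\{1\}$. While some row $r$ satisfies $|A_{I\cup\{r\}}|\ge|A_I|+\theta k$, add it to $I$. The process ends with $|I|\le b$. Let $\mathcal X$ be the set of $I$-matrices near $A_I$. Applying (C2) to each row gives $|\mathcal X|\le M^b$.

For $X\in\mathcal X$ and $r\notin I$, call $y\in\mathcal C$ an *extension of $X$ to $r$* if $(X,y)$ is near $A_{I\cup\{r\}}$. There is at most one such $y$. Indeed, two extensions would differ in at least $3\theta k$ columns. In more than $\theta k$ of these, both extended columns would belong to $A_{I\cup\{r\}}$ and have the same projection in $A_I$. This would give $|A_{I\cup\{r\}}|>|A_I|+\theta k$, contrary to the stopping rule.

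For each $X\in\mathcal X$, define a set $J_X$ of at most $w$ rows as follows.

- If $X$ has no extension to some row $r\notin I$, let $J_X=\{r\}$.
- Otherwise, $X$ and its unique extensions form a full assignment. This assignment violates some clause. Let $J_X$ be the rows that contain the variables of that clause.

Put $I^*=I\cup\bigcup_XJ_X$, so that $|I^*|\le s_0$. An $I^*$-matrix near $A_{I^*}$ restricts to some $X\in\mathcal X$, and each of its other rows is an extension of $X$. The first case is thus impossible for this $X$. In the second case, the matrix violates the chosen clause.

Hence no valid $I^*$-matrix is near $A_{I^*}$. The set $S_{I^*,A_{I^*}}$ belongs to $\mathcal F$ and is disjoint from $A$. □

*Proof* (**of Theorem 2**). Suppose the stated algorithm exists. In both parts, we test a formula as follows. Build $\mathcal F$ by Lemma 3, and build $P(\mathcal F)$ with $q=Q^s$. Run the algorithm for its allotted time. Accept if it returns a set $O$ of at most $ak$ points such that $A(O)$ hits $\mathcal F$.

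By Lemmas 1 and 3, an unsatisfiable formula is never accepted. A satisfiable formula is accepted with probability at least $1/2$, which repetition increases. It remains to choose the parameters.

(i) By SETH, choose $w$ so that $w$-SAT cannot be decided in time $O(2^{(1-\eta/5)N})$. Put $\zeta=\eta/4$. Take $\theta$ and $M$ from Lemma 2 and $s_0$ from Lemma 3, and let $s=\lceil12cas_0/\eta\rceil$. All of these are constants.

Given a formula on $N$ variables, compute a type in the family for which $F=\kappa^{k/2}$ lies in $[2^{N/2},2^N]$. Let $Q$ be the largest power of two with $Q^s\le\theta\sqrt\kappa/32$, and take $\ell$ from Lemma 2. Then

$$s\ell\ge(1-\zeta)k\big(\tfrac12\log_2\kappa-O(1)\big)-s,\qquad \frac{\log H}{\log F}=\frac{2\log k}{k\log\kappa}+\frac2k .$$

We can therefore choose $K$ so that, whenever $k,\kappa\ge K$, Lemma 2 applies, condition (1) holds, and

$$(1-\eta/2)\log_2F\le s\ell\le\log_2F,\qquad 2^s(a+2)H^3\le F^{\eta/(4c)}. \tag{4}$$

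Since $Q^{sk}\le F$, the choice of $s$ gives $Q^{3as_0k}\le F^{\eta/(4c)}$. We also have $d=qk+1\le H$ and

$$n=qk+(ak+1)|\mathcal F|\le2^s(a+2)H\,F^{\eta/(4c)} .$$

By (4), $ndH\le F^{\eta/(2c)}$. All coordinates are rationals with $\mathrm{poly}(N)$ bits. Constructing the code and the instance takes expected time $F^{\eta/(2c)}\mathrm{poly}(N)$, and the algorithm takes time $O(F^{1-2\eta+\eta/2})$. One test on $s\ell$ variables thus costs at most $F^{1-\eta}\mathrm{poly}(N)$.

Enumerate the assignments of $N-s\ell$ variables, and test each remaining formula. By (4), the total time is

$$2^{N-s\ell}F^{1-\eta}\,\mathrm{poly}(N)\le2^NF^{-\eta/2}\,\mathrm{poly}(N)\le2^{(1-\eta/4)N}\mathrm{poly}(N).$$

The code is built only once, and stopping its construction after a constant number of trials adds only a small error probability. This contradicts the choice of $w$.

(ii) Fix any $w$. The trivial code $\Sigma^k$ is $(\theta,M)$-good with $\theta=1/(3k)$ and $M=(ak)^k$. Let $s=3as_0k$, and let $Q$ be the least power of two with $Q^{sk}\ge2^N$. Pad the formula to $sk\log_2Q$ variables. Then $q=Q^s=O(2^{N/k})$.

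Take $E=1$, and choose $\epsilon$ so that $\kappa=(32q/\theta)^2$. For large $N$ we have $|\mathcal F|\le2^sq^{2/3}\le q$, and hence $n,d\le a\sqrt H$. The test takes time

$$(q^2+q^{k-2\eta})\,\mathrm{poly}(N)=2^{(1-2\eta/k)N}\mathrm{poly}(N).$$

The saving in the exponent is independent of $w$, which contradicts SETH. □

## 3 A Nearly Matching Algorithm

We first state the form of Gilbert's algorithm that we need. We then give the new algorithm, prove it correct, extend it to two classes, and account for its time and space. We assume $n>ak$, since otherwise every point may be discarded.

### 3.1 Gilbert Algorithm with a Certificate

The next lemma is a variant of the standard analysis (Gilbert 1966; Gärtner and Jaggi 2009; Clarkson 2010).

**Lemma 4.** *Let $P'$ be a nonempty set of points of norm at most $R$, where $R\ge1$. By minimizing $O(R^2/\epsilon)$ linear functions over $P'$, one can find either*

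- *a unit vector $u$ with $\langle u,p\rangle\ge1-\epsilon$ for all $p\in P'$, or*
- *a convex combination $x=\sum_{p\in P'}\lambda_pp$ with $\|x\|\le1-\epsilon/2$.*

*Proof.* Start from any $x\in P'$. If $\|x\|\le1-\epsilon/2$, return $x$. Otherwise let $p$ minimize $\langle x,p\rangle$. If $\langle x,p\rangle\ge(1-\epsilon)\|x\|$, return $x/\|x\|$.

In the remaining case, $\Gamma=\langle x,x-p\rangle$ satisfies $\epsilon/4<\Gamma\le2R^2$. Replace $x$ by $x+t(p-x)$, where $t$ is the power of two in $(\Gamma/(8R^2),\Gamma/(4R^2)]$. This lowers $\|x\|^2$ by at least $2t\Gamma-4R^2t^2\ge\Gamma^2/(8R^2)$.

Let $x^*$ be the point of $conv(P')$ closest to $o$, and let $\psi=\|x\|^2-\|x^*\|^2+\epsilon$. Before the step, convexity gives $\psi\le2\Gamma+\epsilon\le6\Gamma$. So each step raises $1/\psi$ by at least $1/(288R^2)$. Since $1/\psi\le1/\epsilon$, there are at most $288R^2/\epsilon$ steps. □

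### 3.2 Guided Deletion for One-class SVM with Outliers

We first treat a normalized problem. A number $R\ge1$ is given. For some unknown unit vector $u^*$ and some unknown set $O^*$ of at most $k$ *outliers*, we assume

$$\|p\|\le R\quad\text{and}\quad\langle u^*,p\rangle\ge1\qquad\text{for all }p\in P\setminus O^*. \tag{5}$$

**Main idea.** Call $\xi_p=1-\langle u^*,p\rangle$ the *depth* of $p$. Only outliers have positive depth. When Lemma 4 returns a convex combination, its weights satisfy $\sum_p\lambda_p\xi_p\ge\epsilon/2$.

If the depths are $O(\epsilon\sqrt\kappa)$, a point drawn according to $\lambda$ is an outlier with probability $\Omega(1/\sqrt\kappa)$, which is the rate we want. A deeper outlier may be harder to draw, but it reveals more about $u^*$. We store this information in a guide vector $z$, which later exposes other deep outliers cheaply. A scale $g$ tracks the accuracy of the guide.

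Set

$$L=\log_4(4a),\qquad\sigma=\max\Big\{a,\ 4R\sqrt{L/(\epsilon k)}\Big\}.$$

---

**Algorithm 1** Guided Deletion

**Input:** $P$, $k$, $a$, $\epsilon$, $R$.
**Output:** a candidate direction $u$, or failure.

1. Let $P'$ be the points of norm at most $R$. Set $z=o$ and $g=2$.
2. Repeat for at most $2k+\lceil\log_2(8/\epsilon)\rceil$ rounds:
   - (a) Apply Lemma 4 to $P'$. If it returns $u$, output $u$ and stop. Otherwise it returns $x$ and $\lambda$.
   - (b) Let $\tau=\sigma g$, and let $\bar p\in P'$ minimize $\langle z,\bar p\rangle$. Make one of the following moves, each with probability $1/4$.
     - *Zoom.* Set $z\leftarrow x$ and $g\leftarrow g/2$.
     - *Pull.* Set $z\leftarrow z+\tau\bar p/R^2$.
     - *Drop.* Delete $\bar p$ from $P'$.
     - *Sample.* Draw $p_1,\dots,p_a$ independently according to $\lambda$, and delete them. Draw $i\in[a]$ uniformly, and draw an integer $j\ge0$ with probability $2^{-j-1}$. Set $z\leftarrow z-j\tau p_i/R^2$.

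---

The set $P'$ need not be listed. While $|P\setminus P'|\le ak$, a single projection query finds the minimizer of a linear function over $P'$. The run fails if a query returns no point of $P'$, or if the rounds are used up.

### 3.3 Correctness

**Theorem 3.** *For every integer $a\ge1$, a randomized query algorithm solves all instances of type $(k,E,\epsilon)$ with*

$$2^{O(k)}\left(1+\frac{\kappa\log_2(2a)}{a^2}\right)^{k/2}H^5$$

*projection queries. It uses $O(nd)$ arithmetic operations per query and $O(nd)$ space. The implied constants are absolute.*

The main step is to bound the success probability of a single run.

**Lemma 5.** *Assume (5). With probability at least $(\epsilon/4)^2(128\sigma/a)^{-k}$, Algorithm 1 outputs a unit vector $u$ such that $\langle u,p\rangle\ge1-\epsilon$ for all but at most $ak$ points of $P$.*

*Proof.* Call a state $(P',z,g)$ *good* if

$$|P\setminus P'|\le a\,|O^*\setminus P'|,\qquad\|z-u^*\|^2\le2g,\qquad g\ge\epsilon/2 .$$

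The initial state is good, and any output from a good state has the required property.

Let $k'=|O^*\cap P'|$ and $G=\{g/2,g/4,\dots\}\cap[\epsilon/2,\infty)$. Define

$$\Phi=|G|+\frac{LR^2}{\sigma^2}\left(\frac{\|z-u^*\|^2}{g^2}+\sum_{g'\in G}\frac2{g'}\right),\qquad V=\frac{64\sigma}{a},\qquad W=4^{-\Phi}V^{-k'} .$$

Note that $V\ge64$ and $W\le1$. Initially, the expression in parentheses is at most $8/\epsilon$. Since $LR^2/\sigma^2\le\epsilon k/16$, the initial state has

$$\Phi\le\log_2(4/\epsilon)+k/2. \tag{6}$$

We claim that from a good state with at least $\Phi+k'+1$ rounds left, the run outputs from a good state with probability at least $W$. By (6), this proves the lemma.

We use induction on the number of rounds left. If Step 2(a) outputs, the claim is immediate. Otherwise, it suffices to exhibit disjoint outcomes of Step 2(b) that lead to good states, lower $\Phi+k'$ by at least $1$, and satisfy

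$$\sum_{\text{outcomes}}\Pr[\text{outcome}]\cdot\frac{W_{\rm new}}{W}\ge1. \tag{7}$$

We will use the perceptron inequality. If $\|v\|\le R$ and $\langle u^*-z,v\rangle\ge j\tau$ with $j\ge1$, then

$$\|z+j\tau v/R^2-u^*\|^2\le\|z-u^*\|^2-j^2\tau^2/R^2. \tag{8}$$

Such a step lowers $\Phi$ by at least $Lj^2$. It therefore multiplies $W$ by at least $(4a)^j$.

**Case 1: $1-\langle u^*,x\rangle\le g/2$.** Since $\|x\|\le1-\epsilon/2$, we have $g/2\ge\epsilon/2$. Also,

$$\|x-u^*\|^2\le2-2\langle u^*,x\rangle\le g .$$

So Zoom leads to a good state. It removes $g'=g/2$ from $G$, and the new first term in the parentheses is at most the removed term $2/g'$. Hence $\Phi$ falls by at least $1$, and (7) holds.

**Case 2: $\langle z,\bar p\rangle\le1-\tau$.** If $\bar p\in O^*$, Drop lowers $k'$ and multiplies $W$ by $V\ge4$. Otherwise $\langle u^*-z,\bar p\rangle\ge\tau$, and Pull multiplies $W$ by at least $4$, by (8). In either event the new state is good, and (7) holds.

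**Case 3: neither of the above holds.** Then $\langle z,p\rangle>1-\tau$ for all $p\in P'$. Moreover,

$$\sum_{p\in O^*\cap P'}\lambda_p\xi_p\ge\sum_{p\in P'}\lambda_p\xi_p=1-\langle u^*,x\rangle>g/2. \tag{9}$$

We use outcomes of Sample that delete at least one outlier. They lower $k'$ and preserve the first condition of a good state. Let $\mu$ be the total weight of the outliers under $\lambda$.

Suppose first that $\mu\ge1/(2a)$. Some draw is an outlier with probability at least $1-\mathrm e^{-1/2}>1/3$. Taking these outcomes with $j=0$, the sum in (7) is at least $\frac14\cdot\frac13\cdot\frac12\cdot V\ge1$.

Now suppose $\mu<1/(2a)$. For each $p\in O^*\cap P'$, the first outlier drawn is $p$ with probability

$$\lambda_p\sum_{m=0}^{a-1}(1-\mu)^m\ge a\lambda_p/2 .$$

Put $j_p=\max\{0,\lfloor\xi_p/\tau\rfloor-1\}$. Given that $p$ is the first outlier drawn, we use the following outcomes.

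- If $j_p=0$, require $j=0$. This has probability $1/2$ and multiplies $W$ by at least $V$.
- If $j_p\ge1$, require that $j=j_p$ and that $i$ is the index of that first draw. This has probability $2^{-j_p-1}/a$. Since $\langle z-u^*,p\rangle>\xi_p-\tau\ge j_p\tau$, inequality (8) applies with $v=-p$. So $W$ is multiplied by at least $V(4a)^{j_p}$.

In both situations the new state is good, and the probability times the multiplier is at least $V2^{j_p-1}$. Also, $2^{j_p}\ge(j_p+2)/2\ge\xi_p/(2\tau)$. By (9), the sum in (7) is at least

$$\frac14\sum_{p\in O^*\cap P'}\frac{a\lambda_p}2\cdot\frac{V\xi_p}{4\tau}\ \ge\ \frac{aV}{32\sigma g}\cdot\frac g2\ =\ 1 .$$

This completes the induction. □

*Proof* (**of Theorem 3**). Fix an optimal set of inliers as in Definition 1. Each inlier has norm between $\rho$ and $\rho+D\le2\sqrt E\rho$.

Obtain $k+1$ points with one query. At least one is an inlier. For each nonzero point $p_0$ among them, try the values

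$$r=\|p_0\|(1-\epsilon/2)^i,\qquad0\le i\le\big\lceil(2/\epsilon)\ln(2\sqrt E)\big\rceil .$$

Some value satisfies $(1-\epsilon/2)\rho\le r\le\rho$. For this value, the scaled set $P/r$ satisfies (5) with $R=4\sqrt E$.

For each $r$, run Algorithm 1 on $P/r$ with accuracy $\epsilon/2$. With these parameters,

$$\sigma/a\le23\sqrt{1+\kappa\log_2(2a)/a^2}.$$

Make $\lceil(8/\epsilon)^2(128\sigma/a)^k\rceil$ independent runs. By Lemma 5, some run for the correct $r$ succeeds with probability at least $1-1/\mathrm e$.

Score each candidate $u$ by its $(ak+1)$-th smallest projection on $P$. Return the best candidate, together with its $ak$ lowest points as $O$. A successful run has score at least $(1-\epsilon/2)r\ge(1-\epsilon)\rho$, so the returned pair is then a solution. The costs are counted in Section 3.5. □

### 3.4 Two-class SVM with Outliers

Let $P_1$ and $P_2$ have outlier budgets $k_1$ and $k_2$, with $k_1+k_2=k$ and $|P_1|,|P_2|>ak$. Now $\rho$ is the largest distance between the two convex hulls after the deletions, and $D$ is the larger of the two inlier diameters. Types are defined as before. A solution discards at most $ak_i$ points of $P_i$ and separates the rest by a slab of width at least $(1-\epsilon)\rho$. Each query addresses one class.

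**Theorem 4.** *Theorems 1–3 hold for two-class SVM, under the same assumptions, with $H^{O(1)}$ in place of $H^5$. They also hold when the two classes share a single budget $k$.*

*Proof.* For the lower bounds, take $P_1=P(\mathcal F)$, and let $P_2$ consist of $ak+1$ copies of $o$. Use the budgets $(k,0)$ or the shared budget $k$. A copy of $o$ always survives, so the one-class arguments apply.

For the algorithm, a shared budget is handled by trying all $k+1$ splits. Given a split, we enumerate three guesses.

1. Guess an inlier of each class among $k+1$ of its points. Translate so that the inlier of $P_2$ is $o$. All inliers now have norm at most $\rho+2D\le3\sqrt E\rho$, and the inlier of $P_1$ has norm at least $\rho$.
2. From a geometric grid of ratio $1-\epsilon/4$, guess $r\in[(1-\epsilon/2)\rho,(1-\epsilon/4)\rho]$. Scale by $1/r$, and put $R=6\sqrt E$.
3. The optimal slab, with unit normal $u^*$, now has width at least $1+\epsilon/4$. So it contains $\{y:b\le\langle u^*,y\rangle\le b+1\}$ for some multiple $b$ of $\epsilon/4$ in $[0,R+1]$. Guess $b$.

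There are $\mathrm{poly}(k,H)$ combinations of guesses.

Replace $P_2$ by $-P_2$. Put $b_p=b+1$ on the first class and $b_p=-b$ on the second. Every inlier then satisfies $\langle u^*,p\rangle\ge b_p$. Run Algorithm 1 with accuracy $\epsilon/2$ and the following changes.

- Lemma 4 is applied to the Minkowski sum $P_1'+P_2'$, with radius $2R$ and two queries per step. A returned vector $u$ separates the remaining points with the required width. A returned $x=\sum_p\lambda_pp$ has weights that sum to $1$ in each class.
- The point $\bar p$ minimizes $\langle z,p\rangle-b_p$ over both classes.
- Sample first picks a class uniformly, and then makes all its draws from that class.

In the proof of Lemma 5, impose the first condition of a good state on each class separately, and put $\xi_p=b_p-\langle u^*,p\rangle$. Case 1 is unchanged. Case 2 becomes $\langle z,\bar p\rangle\le b_{\bar p}-\tau$, with the same proof.

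In Case 3 we still have $\sum_p\lambda_p\xi_p=1-\langle u^*,x\rangle>g/2$, and $\langle z-u^*,p\rangle>\xi_p-\tau$ for each remaining point. One class contributes more than $g/4$ to the sum, and it is picked with probability $1/2$. Taking $V=256\sigma/a$ compensates for these two factors of $2$.

Finally, score each candidate by the sum of its $(ak_i+1)$-th smallest projections on $P_1$ and $-P_2$, at the original scale. Repetition and selection then proceed as in Theorem 3. □

### 3.5 Time and Space Complexity

**Time complexity.** In the one-class case, there are $O(k\epsilon^{-1}\log(2E))$ values of $r$. Each receives $O(\epsilon^{-2}(128\sigma/a)^k)$ runs. A run has $O(k+\log(2/\epsilon))$ rounds, and a round makes $O(H)$ queries. The product is within the bound of Theorem 3.

A query is answered in $O(nd)$ operations by computing all projections and applying linear-time selection. Updating $x$, $z$ and $\lambda$, and sampling from $\lambda$, fit within the same bound. The two-class case adds a factor $2^{O(k)}H^{O(1)}$.

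**Space complexity.** Runs are performed one at a time. Besides the input, we store deletion marks, the weights $\lambda$, and a constant number of vectors. The additional space is $O(n+d)$.

## 4 Conclusions

When $k$ and $H/k$ are large, the factor contributed by the RGD-tree can be reduced to $(H/k)^{(1/2+o(1))k}$ without discarding extra points. For every constant $a$, the exponent $1/2$ is optimal among query algorithms. Under randomized SETH, it is optimal among all algorithms. These are worst-case results with large constants, and we make no claim about practical speed.

Three questions remain open. Our query bounds differ by a factor of $(\log\kappa)^{O(k)}H^{O(1)}$, and we do not know where the truth lies. Our time lower bound requires constant $a$, whereas the query bound does not. Finally, we do not know whether a deterministic algorithm can match Theorem 3.

## References

Arora, S.; Babai, L.; Stern, J.; and Sweedyk, Z. 1997. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.* 54(2):317–331.

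Becker, A.; Bar-Yehuda, R.; and Geiger, D. 2000. Randomized algorithms for the loop cutset problem. *J. Artif. Intell. Res.* 12:219–234.

Clarkson, K. L. 2010. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms* 6(4).

Diakonikolas, I.; Kane, D. M.; and Manurangsi, P. 2019. Nearly tight bounds for robust proper learning of halfspaces with a margin. In *NeurIPS*. arXiv:1908.11335.

Diakonikolas, I.; Kane, D. M.; and Manurangsi, P. 2020. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. In *NeurIPS*. arXiv:2007.15220.

Ding, H. 2020. A sub-linear time framework for geometric optimization with outliers in high dimensions. In *ESA*. arXiv:2004.10090.

Ding, H., and Xu, J. 2015. Random gradient descent tree: A combinatorial approach for SVM with outliers. In *AAAI*.

Esmer, B. C.; Kulik, A.; Marx, D.; Neuen, D.; and Sharma, R. 2024. Optimally repurposing existing algorithms to obtain exponential-time approximations. In *SODA*. arXiv:2306.15331.

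Gärtner, B., and Jaggi, M. 2009. Coresets for polytope distance. In *SoCG*, 33–42.

Gilbert, E. G. 1966. An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM Journal on Control* 4(1):61–80.

Gopalan, P.; Guruswami, V.; and Raghavendra, P. 2011. List decoding tensor products and interleaved codes. *SIAM J. Comput.* 40(5).

Höffgen, K.-U.; Simon, H.-U.; and Van Horn, K. S. 1995. Robust trainability of single neurons. *J. Comput. Syst. Sci.* 50(1):114–125.

Impagliazzo, R., and Paturi, R. 2001. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62(2):367–375.

Karthik C. S.; Laekhanukit, B.; and Manurangsi, P. 2019. On the parameterized complexity of approximating dominating set. *J. ACM* 66(5).

Karthik C. S., and Livni-Navon, I. 2021. On hardness of approximation of parameterized set cover and label cover: Threshold graphs from error correcting codes. In *SOSA*. arXiv:2009.02778.

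Lin, B. 2019. A simple gap-producing reduction for the parameterized set cover problem. In *ICALP*. arXiv:1902.03702.

Lin, B., and Zheng, X. 2026. Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623.

Novikoff, A. B. J. 1962. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 615–622.
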